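# Perfect simulation for marked point processes without local stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard exact samplers for marked point processes require a bounded conditional intensity. We replace this requirement by Ruelle stability, for densities that combine a Markov interaction of any order with an integrable pair interaction of any sign and range. Such a process is the union of a repulsive process of clusters, which we sample by exploring a pruned random tree. Under an explicit upper bound on the intensity parameter, the algorithm is unbiased, and the expected number of points it generates is at most proportional to the volume of the window. The same holds in the infinite volume limit. On a cube, the expected number of operations on real numbers is also linear in the volume, provided that the interaction can be evaluated and sampled efficiently and its repulsive part has a decreasing integrable envelope. For stable pair potentials such as that of Lennard-Jones, the admissible intensity exceeds the Procacci–Yuhjtman bound for the Mayer series by a factor between 1 and $e^2$.

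*Keywords:* Exact simulation; Marked point process; Random clusters; Ruelle stability

## 1. Introduction

Since the work of Propp and Wilson (1996), exact (or perfect) samplers have been found for many spatial models. For point processes, the two standard methods are dominated coupling from the past (Kendall and Møller, 2000) and the clan of ancestors (Ferrari et al., 2002). Van Lieshout and Stoica (2006) carried both over to marked patterns, together with a Metropolis–Hastings algorithm and a Gibbs sampler for a lattice approximation. They showed that these algorithms give unbiased samples in finite time if the density is hereditary and *locally stable*, that is, has a bounded conditional intensity. Running times were compared by experiment.

Later bounds on the running time mostly concern repulsive pair interactions (Huber, 2012; Moka and Kroese, 2020; Guo and Jerrum, 2021). For repulsive potentials of finite range, Anand et al. (2023) obtained a near-linear expected time under strong spatial mixing. Göbel et al. (2026) proved this mixing property up to a spectral threshold.

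Local stability, however, excludes many models with attraction, the Lennard-Jones process among them. The usual hypothesis in statistical mechanics is the weaker *stability* condition of Ruelle (1969). It suffices for rejection sampling, but the cost is then typically exponential in the volume. Anand et al. (2023, Section 1.3) pose efficient perfect sampling for stable potentials as an open problem, and we know of no published solution at any positive intensity.

The closest results do not provide samplers. Procacci and Yuhjtman (2017) proved that the Mayer series of a stable, tempered potential $V$ converges for intensity parameters

$$\beta<\beta_{\rm PY}=\frac{e^{-B-1}}{C_-+C_+},\qquad C_\pm=\int\left(1-e^{-V_\pm(k)}\right)dk,$$

where $B$ is the stability constant and $V_\pm=\max(\pm V,0)$. Jenssen et al. (2024) approximate the normalising constant in quasi-polynomial time under a zero-freeness assumption. He (2024) extends the range of analyticity for locally stable potentials with a hard core.

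Our aim is to remove local stability from the theory and to prove a linear bound on the cost. We allow marks, Markov interactions of any order and pair interactions of infinite range, and use neither monotonicity nor discretisation. In return, the intensity parameter must satisfy an explicit bound. For pair potentials it reads

$$\beta<\beta^*=\frac{e^{-B-\kappa}}{C_-+C_+/e},\qquad \kappa=\frac{C_-}{C_-+C_+/e}, \tag{1}$$

and $\beta^*>\beta_{\rm PY}$ whenever $C_+>0$. The cost is counted in operations on real numbers, given samplers for the interaction (Section 2.1). The linear bound holds on cubes, when the repulsion has a decreasing integrable envelope. For purely repulsive potentials of finite range, (1) does not improve on the results quoted above.

Several ingredients are borrowed. Random bonds go back to Hill (1955) and Fortuin and Kasteleyn (1972). Applying stability to groups of mutually attracting points is the key step of Procacci and Yuhjtman (2017). Blanca et al. (2022) generate discrete polymers by subcritical growth followed by rejection. Our recursion for ratios of normalising constants, and its contraction in square root coordinates, are variants of those of Michelen and Perkins (2021, 2023). Recursive exact samplers for discrete spins are due to Anand and Jerrum (2022) and Davies and Tan (2026). What we add is the reduction of stable processes to a repulsive cluster process that can be simulated, and a cost analysis that copes with clusters of unbounded size.

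Section 2 introduces the models, and Section 3 represents them by clusters. Section 4 describes the sampler, states the main theorem and proves correctness. The cost is bounded in Section 5, and Section 6 discusses the limits of the method.

## 2. Marked point processes

### 2.1. Definitions

Let $\nu$ be Lebesgue measure on $\mathbb R^d$, and let $\nu_M$ be a probability measure on a complete separable metric space $M$. Fix $\beta>0$ and put $\mu=\beta\,\nu\times\nu_M$. Marked points are written $x=(k,m)$, and $n(\mathbf y)$ is the cardinality of a pattern $\mathbf y$.

For a bounded Borel set $K\subset\mathbb R^d$, let $Y_K$ be the process with density proportional to $\beta^{n(\mathbf y)}g(\mathbf y)$ with respect to the unit rate Poisson process on $K$ with independent $\nu_M$-distributed marks. We take

$$g(\mathbf y)=\prod_{\mathbf z\in{\rm comp}(\mathbf y)}\psi(\mathbf z)\prod_{\{x,x'\}\subseteq\mathbf y}\gamma(x,x'). \tag{2}$$

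Here ${\rm comp}(\mathbf y)$ is the set of connected components of $\mathbf y$ under a symmetric measurable relation $\sim$. The functions $\psi$ and $\gamma$ are measurable with values in $[0,\infty)$, and $\gamma$ is symmetric.

An empty relation gives the pairwise interaction processes. The choice $\gamma\equiv1$ includes every density that is Markov with respect to $\sim$, since such a density is a product over cliques (Ripley and Kelly, 1977; see also Baddeley et al., 1996).

Attraction and repulsion are measured by two kernels. If $x\sim x'$, put $p(x,x')=r(x,x')=1$. Otherwise put

$$p(x,x')=1-\frac1{\max\{1,\gamma(x,x')\}},\qquad r(x,x')=1-\min\{1,\gamma(x,x')\}.$$

We make two standing assumptions:

- *stability*: there are $b,s>0$ such that $g(\mathbf y)\le b\,s^{n(\mathbf y)-1}$ for all $\mathbf y\ne\emptyset$;
- *integrability*: there are $a\ge0$ and $c>0$ such that $\int p(x,x')\mu(dx')\le a$ and $\int r(x,x')\mu(dx')\le c$ for all $x$.

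A hereditary density with conditional intensity at most $\Lambda$ is stable with $b=s=\Lambda/\beta$. The converse fails, as the examples below show. Our condition on the intensity is

$$(A+R)\exp\left(\frac{A}{A+R}\right)<1,\qquad\text{where } A=sa,\quad R=bc/e. \tag{3}$$

Since $a$ and $c$ scale with $\beta$, this is an explicit upper bound on $\beta$.

To measure cost, we count each of the following as one *operation*:

- a standard operation on real numbers (including $\exp$, $\log$ and rounding), or an array look-up;
- a draw of a uniform number, of a mark, or of a uniform location in the sampling window;
- a test of membership in $K$ or in the window, or an evaluation of $p$ or $r$;
- a draw from one of the sub-probability measures $p(x,\cdot)\mu/a$ and $r(x,\cdot)\mu/c$, where the missing mass is reported as a failure.

The last item takes a single rejection step if the kernels have envelopes of mass $a$ and $c$ that can be sampled. We assume that $g(\mathbf y)$ can be evaluated in a number of operations polynomial in $n(\mathbf y)$. The constants $a,b,c,s,\beta$, and the number $T$ defined in Section 3.2, are taken as given.

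#### 2.1.1. Two-type process with attraction between types

Let $M=\{-1,1\}$ with uniform $\nu_M$, let $\sim$ be empty and $\psi\equiv1$. For $J>0$, set $\gamma(x,x')=\exp(-Jmm'e^{-\|k-k'\|^2})$. The Gaussian kernel is positive definite, so $g(\mathbf y)\le e^{Jn(\mathbf y)/2}$ and we may take $b=s=e^{J/2}$. The conditional intensity is unbounded near a heap of points of the opposite type. Integrability holds with

$$a=c=\tfrac12\beta\int\left(1-\exp(-Je^{-\|k\|^2})\right)dk .$$

#### 2.1.2. Stable pair potentials

Without marks, let $\sim$ be empty, $\psi\equiv1$ and $\gamma(k,k')=e^{-V(k-k')}$. Suppose that $\sum_{i<j}V(k_i-k_j)\ge-Bn$ for all $n$-point patterns, and that $C_\pm<\infty$ and $C_+>0$. Then we may take $b=s=e^B$, $a=\beta C_-$ and $c=\beta C_+$, and (3) becomes (1).

The Lennard-Jones potential $V(k)=J(\|k\|^{-12}-\|k\|^{-6})$ on $\mathbb R^3$ is of this kind (Ruelle, 1969). It is not locally stable, because any number of points may lie in the attractive well of a given location.

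#### 2.1.3. Euler characteristic interaction

In the plane, let the marks be radii in $[m_{\min},m_{\max}]\subset(0,\infty)$, and let $x\sim x'$ if the two closed discs meet. Put $g=e^{-J\chi}$, where $J>0$ and $\chi$ is the Euler characteristic of the union of the discs. As $\chi$ is additive over components, $g$ has the form (2) with $\gamma\equiv1$.

A union of $n\ge3$ discs has at most $2n-5$ holes (Kendall et al., 1999), so we may take $b=e^{-J}$, $s=e^{2J}$ and $a=c=4\pi\beta m_{\max}^2$. One disc placed inside a ring of others can create any number of holes, so local stability fails again.

## 3. Representation by clusters

### 3.1. A repulsive process of clusters

A *cluster* is a non-empty finite subset $u$ of $\mathbb R^d\times M$, and $|u|$ is its size. Write $\mathcal C$ for the space of clusters and $\mathcal C_K$ for those contained in $K\times M$.

Join each pair $x,x'\in u$ by a bond, independently with probability $p(x,x')$, and let $\pi(u)$ be the probability that the resulting graph is connected. Define measures $w$ and $w_x$ on $\mathcal C$ by

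$$\int F\,dw=\sum_{n\ge1}\frac1{n!}\int (Fg\pi)(\{x_1,\dots,x_n\})\,\mu(dx_1)\cdots\mu(dx_n),$$

$$\int F\,dw_x=\sum_{n\ge1}\frac1{(n-1)!}\int (Fg\pi)(\{x,x_2,\dots,x_n\})\,\mu(dx_2)\cdots\mu(dx_n).$$

By symmetry of the integrands, for $F\ge0$,

$$\int\sum_{x\in v}F(x,v)\,w(dv)=\iint F(x,v)\,w_x(dv)\,\mu(dx). \tag{4}$$

Clusters interact through

$$h(u,v)=1-\prod_{x\in u,\;x'\in v}(1-r(x,x')),\qquad G(u_1,\dots,u_j)=\prod_{i<i'}(1-h(u_i,u_{i'})).$$

For bounded $K$, stability gives $w(\mathcal C_K)<\infty$. Let $X_K$ be the point process on $\mathcal C_K$ whose law is proportional to $\sum_{j\ge0}G\,w^{\otimes j}/j!$.

**Proposition 1.** *For bounded $K$ and every $\beta>0$, the union of the clusters of $X_K$ is distributed as $Y_K$.*

*Proof.* Let $u_1,\dots,u_j$ be a partition of a pattern $\mathbf y$, and call a pair of points *crossing* if they lie in different blocks. The probability that the blocks are the components of the bond graph on $\mathbf y$ is

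$$P(u_1,\dots,u_j)=\prod_i\pi(u_i)\prod_{\text{crossing}}(1-p).$$

We claim that

$$g(\mathbf y)\,P(u_1,\dots,u_j)=G(u_1,\dots,u_j)\prod_i g(u_i)\pi(u_i). \tag{5}$$

If some crossing pair is $\sim$-related, both sides vanish. Otherwise each $\sim$-component lies within one block, so that $g(\mathbf y)=\prod_ig(u_i)\prod_{\text{crossing}}\gamma$. For crossing pairs we then have $\gamma(1-p)=1-r$, which proves (5).

Summed over all partitions, the left-hand side of (5) equals $g(\mathbf y)$. There are $n!/\prod_i n_i!$ ordered partitions of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_j$, and each unordered partition into $j$ blocks has $j!$ orderings. Hence, for $F\ge0$,

$$\sum_j\frac1{j!}\int_{\mathcal C_K^j}F\Big(\bigcup_i u_i\Big)G\,dw^{\otimes j}=\sum_n\frac1{n!}\int_{(K\times M)^n}Fg\,d\mu^{\otimes n}.$$

Normalising both sides completes the proof. ∎

Whatever the nature of $g$, the process $X_K$ is a repulsive pairwise interaction process, with conditional intensity at most 1 relative to $w$. Points are attracted to one another only within clusters.

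### 3.2. Generating a cluster

From now on, (3) is assumed. With $\kappa=A/(A+R)\in[0,1)$, it says that $A+R<e^{-\kappa}$. Hence $A\le\kappa e^{-\kappa}<1/e$, and the equation $Te^{-T}=A$ has a unique solution $T\in[0,\kappa]$. Put

$$\omega_n=b\,A^{n-1}\frac{n^{n-2}}{(n-1)!},\qquad n\ge1.$$

The numbers $\omega_n/(be^T)$ form the Borel distribution. This is the law of the total progeny of a branching process with Poisson($T$) offspring, and its mean is $1/(1-T)$. The tail decays exponentially, because $\omega_n\le be(eA)^{n-1}$.

Moreover, $R=(1-\kappa)(A+R)<(1-\kappa)e^{-\kappa}\le(1-T)e^{-T}$. Therefore

$$\theta:=\frac ce\sum_n n\,\omega_n=\frac{Re^T}{1-T}<1. \tag{6}$$

**Algorithm 1.** Let a marked point $x$ be given.

1. Draw $n$ from the Borel distribution, and a uniformly distributed tree $\tau$ on $\{1,\dots,n\}$, rooted at 1.
2. Set $x_1=x$. Moving away from the root, draw $x_j$ from $p(x_i,\cdot)\mu/a$, where $i$ is the parent of $j$. Abort if a draw fails.
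3. Add each edge $\{i,j\}\notin\tau$ independently with probability $p(x_i,x_j)$. Abort unless $\tau$ is the breadth-first search tree of the resulting graph, started at 1 with neighbours visited in increasing order.
4. Return $v=\{x_1,\dots,x_n\}$ with probability $g(v)/(bs^{n-1})$, and abort otherwise.

**Lemma 2.** *The output of Algorithm 1 has the sub-probability law $w_x/(be^T)$. In particular, $w_x(|v|=n)\le\omega_n$.*

*Proof.* Each connected graph has exactly one breadth-first search tree. Hence the sum over $\tau$ of $\prod_{\{i,j\}\in\tau}p(x_i,x_j)$, multiplied by the probability of passing step 3, equals $\pi(v)$. There are $n^{n-2}$ trees. The density of $(x_2,\dots,x_n)$ with respect to $\mu^{\otimes(n-1)}$, on the event that they are returned, is therefore

$$\frac{\omega_n}{be^T}\cdot\frac{\pi(v)}{n^{n-2}a^{n-1}}\cdot\frac{g(v)}{bs^{n-1}}=\frac1{be^T}\,\frac{g(v)\pi(v)}{(n-1)!}.$$

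(If $a=0$, then $n=1$ and $w_x$ charges singletons only.) The bound follows because step 1 selects $n$ with probability $\omega_n/(be^T)$. ∎

## 4. Exact sampler

### 4.1. Description

The sampler passes through a Poisson process of clusters and accepts or rejects each in turn, as in the sequential thinning of Hofer-Temmel and Houdebert (2019). The acceptance probabilities are ratios of normalising constants. We never compute them, but realise them by means of a random tree.

A *state* is a pair $\sigma=(\eta,u)$ of a measurable function $\eta:\mathcal C\to[0,1]$ and a cluster $u$. A node in state $\sigma$ has one child for each point $(t,v)$ of a Poisson process on $[0,1]\times\mathcal C$ with intensity $\eta(v)h(u,v)\,dt\,w(dv)$. The state of that child is $(\eta\,[1-t\,h(u,\cdot)],\,v)$. For a function $F\ge0$ of the state, write

$$NF(\sigma)=\int_0^1\!\!\int F\big(\eta\,[1-t\,h(u,\cdot)],\,v\big)\,\eta(v)h(u,v)\,w(dv)\,dt .$$

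Every state that occurs is specified by finitely many numbers and clusters, so measurability poses no problem.

Children are drawn as follows. For each $x\in u$, make a Poisson number of trials with mean $cbe^T$. In each trial, draw $x'$ from $r(x,\cdot)\mu/c$ and, unless the draw fails, run Algorithm 1 at $x'$. Call the clusters so obtained *candidates*. By Lemma 2 and (4), they form a Poisson process with intensity $r(u,v)\,w(dv)$, where

$$r(u,v):=\sum_{x\in u,\;x'\in v}r(x,x')\ \ge\ h(u,v).$$

Keep each candidate $v$ with probability $\eta(v)h(u,v)/r(u,v)$, and attach a uniform $t$ to it. Again by (4) and Lemma 2, for any $\Phi:\mathbb N\to[0,\infty)$,

$$N\Phi(|\cdot|)(\sigma)\le\int r(u,v)\,\Phi(|v|)\,w(dv)\le c\,|u|\sum_n\omega_n\Phi(n). \tag{7}$$

**Algorithm 2.** Start from a single root in a given state $\sigma$, labelled "?".

1. Draw the children of all stored nodes of the latest generation, and label them "?".
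2. Relabel the older nodes, working upwards. A node gets the label 0 if some child has label 1. It gets 1 if all its children have label 0, or if it has none. Otherwise it keeps "?".
3. If the root is labelled 0 or 1, return this label. Otherwise discard all nodes labelled 0 or 1, together with their descendants, and go to step 1.

The labelling rule is that of a game on a branching tree, for which the threshold $e$ is classical in the single-type Poisson case (Karp and Sipser, 1981; Holroyd and Martin, 2021). The discarding in step 3 is essential, since the full tree may well be infinite.

Now let $W\subseteq K\subseteq\mathbb R^d$ be Borel sets, with the window $W$ bounded. Let $\mathcal C_{K,W}$ consist of the clusters in $\mathcal C_K$ that meet $W\times M$. For a finite set $X$ of clusters, put

$$\eta_X(v)=\mathbf 1\{v\in\mathcal C_K\}\prod_{u\in X}(1-h(u,v)),\qquad \eta_{X,t}(v)=\eta_X(v)\big(1-t\,\mathbf 1\{v\in\mathcal C_{K,W}\}\big).$$

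**Algorithm 3.** Initialise $X=\emptyset$.

1. At each time $t$ of a Poisson process of rate $be^T\beta\nu(W)$ on $[0,1]$, run Algorithm 1 at a point with uniform location in $W$ and mark drawn from $\nu_M$. Keep its output $u$, if any, with probability $\mathbf 1\{u\in\mathcal C_K\}/n(u\cap(W\times M))$. Let $D$ be the set of pairs $(t,u)$ that are kept.
2. Visit the pairs $(t,u)\in D$ in order of time. With probability $\eta_X(u)$, run Algorithm 2 from the state $(\eta_{X,t},u)$, and add $u$ to $X$ if it returns 1.
3. Return those marked points of the clusters in $X$ that lie in $W\times M$.

By Lemma 2 and (4), $D$ is a Poisson process on $[0,1]\times\mathcal C_{K,W}$ with intensity $dt\,w(du)$. The same two facts give, for $\Phi\ge0$,

$$\int_{\mathcal C_{K,W}}\Phi(|u|)\,w(du)\le\beta\nu(W)\sum_n\omega_n\Phi(n). \tag{8}$$

**Theorem.** *Let $g$ be of the form (2), stable and integrable, and suppose that (3) holds.*

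*(i) Algorithm 3 terminates almost surely. If $K$ is bounded, the output is distributed as $Y_K\cap(W\times M)$. If $K=\mathbb R^d$, its law is the total variation limit of the laws of $Y_{K_j}\cap(W\times M)$, for any bounded Borel sets $K_j\supseteq W$ that eventually contain every ball.*

*(ii) The expected number of marked points generated is at most $C\nu(W)$. In the cost model of Section 2.1, the expected number of operations is at most $C(1+\nu(W))^2$.*

*(iii) Suppose further that $W=K=[0,L]^d$ with $L\ge1$, and that $r(x,x')\le\bar r(\|k-k'\|_\infty)$ for a given non-increasing function $\bar r$ with $\int_0^\infty t^{d-1}\bar r(t)\,dt<\infty$. Then the algorithm can be implemented with at most $CL^d$ expected operations.*

*The constant $C$ depends on the model and, in (iii), on $\bar r$, but not on $K$, $W$ or $L$.*

Below, the value of $C$ may change from line to line. We use Mecke's formula (Last and Penrose, 2017, Theorem 4.1): if $\Pi$ is a Poisson process with intensity measure $\lambda$ and $F\ge0$, then $\mathbb E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\mathbb E F(z,\Pi)\,\lambda(dz)$.

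### 4.2. Proof of termination

Imagine the tree grown indefinitely, with nothing discarded. Give every node the label $L_0=\,?$, and obtain its label $L_{\ell+1}$ from the labels $L_\ell$ of its children by the rule in step 2 of Algorithm 2. By induction, a label 0 or 1 never changes at later $\ell$. Call a node at depth $\ell$ *open* if its ancestor at depth $j$ has $L_{\ell-j}=\,?$ for each $j<\ell$.

Removing a child with the permanent label 0 does not affect the rule, and a node with a child labelled 1 is itself decided. Induction on $\ell$ therefore shows that, after $\ell$ rounds of Algorithm 2, the stored nodes at depth $j$ carry their labels $L_{\ell-j}$. Any undecided node above depth $\ell$ has an undecided child. So, as long as the algorithm runs, the stored tree is the union of the paths from the root to the open nodes at depth $\ell$. Only these open nodes are expanded in the next round.

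It thus suffices to count the branches that can still affect the result, an idea also found in Wästlund (2012). For a node $o$, let $S(o)$ be the total size of the clusters on the path from the root to $o$, both ends included. For a root in state $\sigma$, put

$$E_\ell(\sigma)=\mathbb E\sum_{o\text{ open, at depth }\ell}e^{\varepsilon S(o)}.$$

Here $\varepsilon>0$ is chosen so small that

$$e^{1+2\varepsilon}A<1\qquad\text{and}\qquad\frac ce\sum_n n\,\omega_ne^{2\varepsilon n}<1, \tag{9}$$

which is possible by (6) and the exponential decay of $\omega_n$. Then $\sum_n n^j\omega_ne^{2\varepsilon n}<\infty$ for every $j$.

**Lemma 3.** *There are $\rho<1$ and $C<\infty$, depending only on $a,b,c,s$, such that $E_\ell(\eta,u)\le C\rho^\ell\,|u|\,e^{\varepsilon|u|}$ for all states and all $\ell\ge0$.*

*Proof.* Let $q^-_\ell(\sigma)$ be the probability that the root has $L_\ell=1$, and $q_\ell^+(\sigma)$ the probability that it has $L_\ell\ne0$. The children form a Poisson process and have independent subtrees. Hence

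$$q_0^-=0,\quad q_0^+=1,\qquad q_\ell^-=\exp(-Nq^+_{\ell-1}),\quad q_\ell^+=\exp(-Nq^-_{\ell-1}). \tag{10}$$

We first show that the two sequences approach each other. Put $\Delta_\ell=\big(\sqrt{q_\ell^+}-\sqrt{q_\ell^-}\big)^2$. For fixed $\ell\ge1$ and $\sigma=(\eta,u)$, put $\xi_\pm=(Nq^\pm_{\ell-1}(\sigma))^{1/2}$.

The triangle inequality in $L^2$ of the offspring intensity gives $(\xi_+-\xi_-)^2\le N\Delta_{\ell-1}(\sigma)$. The function $e^{-\xi^2/2}$ has Lipschitz constant $e^{-1/2}$, so (10) gives $\Delta_\ell(\sigma)\le(\xi_+-\xi_-)^2/e$. Starting from $\Delta_0=1\le|u|$, induction with (6) and (7) yields

$$\Delta_\ell(\sigma)\le\theta^\ell|u|,\qquad 0\le\xi_+-\xi_-\le(e\,\theta^\ell|u|)^{1/2}.$$

Since $\xi e^{-\xi^2/2}\le e^{-1/2}$, it follows that

$$q_\ell^+\,Nq_{\ell-1}^+=\big(\xi_+e^{-\xi_-^2/2}\big)^2\le\big(e^{-1/2}+\xi_+-\xi_-\big)^2\le\frac1e\Big(1+e\,\theta^{\ell/2}|u|^{1/2}\Big)^2. \tag{11}$$

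Next, consider an open node at depth $\ell\ge1$. It is open at depth $\ell-1$ in the subtree of one child of the root, and no other child has $L_{\ell-1}=1$. By Mecke's formula and (10),

$$E_\ell\le e^{\varepsilon|u|}\exp(-Nq^-_{\ell-1})\,NE_{\ell-1}=e^{\varepsilon|u|}\,q_\ell^+\,NE_{\ell-1}.$$

Put $F_\ell=E_\ell^2/q_\ell^+$, noting that $q_\ell^+>0$ by (7). The Cauchy–Schwarz inequality gives $(NE_{\ell-1})^2\le Nq^+_{\ell-1}\cdot NF_{\ell-1}$. With (11), we obtain

$$F_\ell\le\frac1e\,e^{2\varepsilon|u|}\Big(1+e\,\theta^{\ell/2}|u|^{1/2}\Big)^2NF_{\ell-1}. \tag{12}$$

Finally, define

$$\Phi_\ell(n)=n\,e^{2\varepsilon n}\big(1+e\,\theta^{\ell/2}n^{1/2}\big)^2,\qquad\theta_\ell=\frac ce\sum_n\omega_n\Phi_\ell(n).$$

We claim that $F_\ell(\eta,u)\le\theta_0\cdots\theta_{\ell-1}\,\Phi_\ell(|u|)$. For $\ell=0$ this holds because $F_0=e^{2\varepsilon|u|}$. If it holds for $\ell-1$, then (7) gives $NF_{\ell-1}\le e\,|u|\,\theta_0\cdots\theta_{\ell-1}$, and (12) gives the claim for $\ell$.

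Each $\theta_\ell$ is finite. By dominated convergence, $\theta_\ell$ tends to the left-hand side of the second inequality in (9), which is less than 1. Hence $\theta_0\cdots\theta_{\ell-1}\le C\rho^{2\ell}$ for some $\rho<1$. The lemma follows from $E_\ell^2\le F_\ell$ and $\Phi_\ell(n)\le(1+e)^2n^2e^{2\varepsilon n}$. ∎

If the root is undecided after $\ell$ rounds, there is an open node at depth $\ell$. Thus

$$q_\ell^+(\sigma)-q_\ell^-(\sigma)\le E_\ell(\sigma)\to0, \tag{13}$$

and Algorithm 2 terminates almost surely. Since $D$ is almost surely finite, so does Algorithm 3.

### 4.3. Proof of correctness

First let $K$ be bounded. For $\eta:\mathcal C\to[0,1]$ vanishing outside $\mathcal C_K$, define

$$Z(\eta)=\sum_{j\ge0}\frac1{j!}\int G(u_1,\dots,u_j)\prod_i\eta(u_i)\,dw^{\otimes j},\qquad q(\eta,u)=\frac{Z(\eta\,[1-h(u,\cdot)])}{Z(\eta)}.$$

Then $1\le Z(\eta)<\infty$ and $0<q\le1$.

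Let $\phi:\mathcal C\to[0,1]$ be measurable and put $\eta_t=\eta\,(1-t\phi)$ for $t\in[0,1]$. The $j$th term of $Z(\eta_t)$ is a polynomial in $t$ whose derivative is bounded by $w(\mathcal C_K)^j/(j-1)!$. We may therefore differentiate term by term, and the symmetry of $G$ gives

$$-\frac d{dt}\log Z(\eta_t)=\int\eta(v)\,\phi(v)\,q(\eta_t,v)\,w(dv). \tag{14}$$

Take $\phi=h(u,\cdot)$ and integrate over $t\in[0,1]$. The result is $q=\exp(-Nq)$. Comparison with (10) shows by induction that $q_\ell^-\le q\le q_\ell^+$ for all $\ell$. By (13), Algorithm 2 returns 1 with probability exactly $q(\sigma)$.

Now write $Z_t(X)=Z(\eta_{X,t})$. As $t$ runs from 0 to 1, the set $X$ in Algorithm 3 is a pure birth process on $\mathcal C_{K,W}$. Its birth rate with respect to $w$ is

$$\eta_X(u)\,q(\eta_{X,t},u)=\eta_X(u)\,\frac{Z_t(X\cup\{u\})}{Z_t(X)}.$$

By (14), with $\phi$ the indicator of $\mathcal C_{K,W}$, the total rate is $-\frac d{dt}\log Z_t(X)$. So the probability of no birth between times $t$ and $t'$ is $Z_{t'}(X)/Z_t(X)$.

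Put $t_0=0$, $t_{j+1}=1$ and $X_i=\{u_1,\dots,u_i\}$. The density of the event that the births are exactly $u_1,\dots,u_j$, at times $t_1<\dots<t_j$, is

$$\prod_{i=0}^j\frac{Z_{t_{i+1}}(X_i)}{Z_{t_i}(X_i)}\ \prod_{i=1}^j\eta_{X_{i-1}}(u_i)\frac{Z_{t_i}(X_i)}{Z_{t_i}(X_{i-1})}=G(u_1,\dots,u_j)\,\frac{Z_1(X_j)}{Z_0(\emptyset)}.$$

Integrating over the times contributes a factor $1/j!$. The quantity $Z_1(X_j)$ is what results from integrating out the clusters in $\mathcal C_K\setminus\mathcal C_{K,W}$, and $Z_0(\emptyset)$ is the normalising constant of $X_K$. Hence the final set $X$ is distributed as $X_K\cap\mathcal C_{K,W}$. By Proposition 1, the output is distributed as $Y_K\cap(W\times M)$.

For the infinite volume limit, run the algorithm for $\mathbb R^d$ and for $K_j$ with the same random numbers. The domain enters only through the indicator $\mathbf 1\{v\in\mathcal C_K\}$. The two runs therefore agree if all points generated in the first lie in $K_j\times M$. There are almost surely finitely many such points, so this event has probability tending to 1. Part (i) of the theorem is proved. ∎

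## 5. Computational cost

### 5.1. General windows

Let $\mathbf y$ be the union of the clusters currently in $X$. A *query* at a marked point $x'$ is the toss of a coin with success probability $\prod_{x\in\mathbf y}(1-r(x,x'))$. To toss a coin with probability $\eta_X(v)$, we check that $v\in\mathcal C_K$ and, if so, make one independent query at each point of $v$. We account for queries separately from all other work.

A call to Algorithm 1 takes a number of operations polynomial in $n$, and $n$ has an exponential tail. So step 1 of Algorithm 3 has expected cost $O(1+\nu(W))$ and generates $O(\nu(W))$ points on average.

Consider next the expansion of an open node $o$ with cluster $u$. It involves $O(|u|)$ trials on average. The probability of keeping a candidate $v$ is the product of $\eta_X(v)$ and a factor that can be computed from the path to $o$ in $O(S(o)|v|)$ operations. The stored tree is the union of the paths to the open nodes. Relabelling can therefore be paid for by charging each open node its depth and its number of children, and discarding can be charged to the creation of the nodes.

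Thus, given the tree so far, the expected numbers of points, queries and other operations due to $o$ are all $O(S(o)^2)$, and hence $O(e^{\varepsilon S(o)})$. Lemma 3 holds uniformly in $\eta$. Given $D$, the expected totals over all open nodes at depth $\ell$, in all runs of Algorithm 2, are therefore at most

$$C\rho^\ell\,\Xi,\qquad\text{where }\ \Xi=\sum_{(t,u)\in D}|u|\,e^{\varepsilon|u|}. \tag{15}$$

Step 2 of Algorithm 3 itself makes at most $\Xi$ further queries.

By (8) and (9), the compound Poisson variable $\Xi$ has mean and variance $O(\nu(W))$. Summing (15) over $\ell$ gives the bound on the number of points. A query answered by direct multiplication costs $O(1+\Xi)$, because $n(\mathbf y)\le\Xi$. The expected total cost is thus $O(1+\nu(W)+\mathbb E\,\Xi^2)$, which proves part (ii). ∎

### 5.2. Implementation on a cube

To prove part (iii), it remains to answer all queries at expected total cost $O(L^d)$. Let $\mathbf d\supseteq\mathbf y$ be the set of all marked points in the clusters of $D$. A flag on each point records whether it currently belongs to $\mathbf y$.

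Choose $j_0\ge0$ with $\bar r(2^{j_0})\le1/2$, and let $j_1\ge j_0$ be minimal with $2^{j_1}\ge L$. For $k\in K$ and $0\le j\le j_1$, let $B_j(k)$ be the union of the dyadic cube of side $2^j$ that contains $k$ and its $3^d-1$ neighbours. These sets increase with $j$. The set $B_j(k)$ contains all locations within sup-distance $2^j$ of $k$, so $B_{j_1}(k)\supseteq K$. Define

$$H(k)=\max_{0\le j\le j_1}\big\lceil2^{-jd}\,n(\mathbf d\cap(B_j(k)\times M))\big\rceil .$$

Sort $\mathbf d$ by unit cubes, in an order in which every dyadic cube is contiguous, and record where each dyadic cube starts and ends. The function $H$ is constant on unit cubes and can be tabulated by one pass down the dyadic hierarchy. This preparation costs $O(L^d+n(\mathbf d))$. Afterwards, the $i$th point of $\mathbf d$ in $B_j(k)$ can be found in constant time.

For $j>j_0$, put $r_j=2\bar r(2^{j-1})$. The assumption on $\bar r$ gives $\sum_j2^{jd}r_j<\infty$. If $x'$ is located at $k$ and $x$ is located in $B_j(k)\setminus B_{j-1}(k)$, then $-\log(1-r(x,x'))\le r_j$. A query at $x'$ is answered as follows.

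1. Toss a coin for the factors $1-r(x,x')$ with $x$ located in $B_{j_0}(k)$, by direct multiplication.
2. Make a Poisson number of probes with mean $H(k)\sum_{j_0<j\le j_1}2^{jd}r_j$. Each probe selects $j$ with probability proportional to $2^{jd}r_j$, using an alias table (Walker, 1977), and then an index $i$ uniformly from $\{1,\dots,2^{jd}H(k)\}$.
3. Suppose that $B_j(k)$ has an $i$th point $x$, which belongs to $\mathbf y$ and is not located in $B_{j-1}(k)$. Then the probe scores a hit with probability $-\log(1-r(x,x'))/r_j$.
4. Report success if the coin in step 1 succeeds and there is no hit.

The points of $\mathbf y$ outside $B_{j_0}(k)$ receive independent Poisson numbers of hits with means $-\log(1-r(x,x'))$. So the success probability is correct, and the expected cost is $O(1+H(k))$.

We next bound the moments of $H$. For a Borel set $B'\subset\mathbb R^d$, write $n_{B'}$ for the number of points located in $B'$. The Laplace functional of $D$, together with (4) and Lemma 2, gives

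$$\log\mathbb E\,e^{\varepsilon n_{B'}(\mathbf d)}\le\varepsilon\int n_{B'}(v)\,e^{\varepsilon|v|}\,w(dv)\le\varepsilon\beta\nu(B')\sum_n\omega_ne^{\varepsilon n}.$$

Hence $\mathbb P(H(k)>i)\le\sum_{j\ge0}\exp\{-2^{jd}(\varepsilon i-C)\}$ for integers $i$. All moments of $H(k)$ are therefore bounded, uniformly in $k$ and $L$. Note also that adding a cluster $u$ to $D$ raises $H$ by at most $|u|$.

The places at which queries are made depend on $D$, so a further argument is needed. Let $I_\ell$ list the locations queried during expansions at depth $\ell$, in all runs. By (15), $\mathbb E|I_\ell|\le C\rho^\ell L^d$.

For each $(t,u)\in D$, generate in advance the tree in which every candidate is kept and expanded. Given $u$, this tree is independent of the rest of $D$. The actual run may be realised on a subtree of it, with each point queried at most once. By (6) and (7), generation $\ell+1$ of the large tree contains on average at most $|u|(e\theta)^{\ell+1}\le|u|e^{\ell+1}$ points. Mecke's formula for $D$ and (8) now give, for any $\zeta>1$,

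$$\mathbb E\sum_{k\in I_\ell}H(k)^\zeta\le e^{\ell+1}\int_{\mathcal C_K}|u|\,\sup_{k\in K}\mathbb E\big(H(k)+|u|\big)^\zeta\,w(du)\le C_\zeta\,e^{\ell}L^d .$$

By Hölder's inequality,

$$\mathbb E\sum_{k\in I_\ell}H(k)\le C_\zeta'\big(\rho^{1-1/\zeta}e^{1/\zeta}\big)^\ell L^d .$$

For large $\zeta$ the bracket is less than 1, and the sum over $\ell$ is $O(L^d)$. The queries at the points of $\mathbf d$ themselves contribute $O(L^d)$ by the same use of Mecke's formula. This proves part (iii). ∎

### 5.3. Range of applicability

For the pair potentials of Section 2.1.2, with $\kappa$ as in (1),

$$\frac{\beta^*}{\beta_{\rm PY}}=e^{1-\kappa}\big(\kappa+e(1-\kappa)\big).$$

This ratio decreases from $e^2$ at $\kappa=0$ to 1 at $\kappa=1$. It is about $1.91$ when $C_-=C_+$.

For the Lennard-Jones potential, $r$ has bounded support, so $\bar r$ exists. The kernels $p$ and $r$ have envelopes that are constant on finitely many shells, with a power law tail for $p$. Their masses can be made arbitrarily close to $\beta C_-$ and $\beta C_+$. As (3) is a strict inequality, part (iii) applies at every temperature and for every $\beta<\beta^*$, where $B$ is any known stability constant. Part (iii) also covers the models of Sections 2.1.1 and 2.1.3 whenever they satisfy (3).

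The Widom–Rowlinson, multi-type and Candy models studied by van Lieshout and Stoica (2006) are repulsive and pairwise. For them we may take $a=0$ and $b=s=1$, and (3) reduces to $c<e$.

## 6. Conclusion

We have shown that stable, integrable marked point processes of the form (2) can be simulated exactly under condition (3), on any bounded window and in the infinite volume limit. On cubes, and with a decreasing integrable envelope for the repulsion, the expected cost is linear in the volume. This order is optimal whenever the expected number of points grows like the volume. Local stability is not needed, and the density need be neither attractive nor repulsive.

Condition (3) is sufficient, and we do not claim that it is sharp. For hard spheres, the threshold of Göbel et al. (2026) is larger. For locally stable models with higher order interactions, the clan of ancestors may cover more parameter values. The constants in our bounds deteriorate near the boundary of (3), and we have not carried out numerical experiments.

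Proposition 1 holds at every intensity, so any better sampler for the repulsive cluster process would extend the range. It would be of particular interest to know whether the spectral approach can be adapted to clusters.

## References

Anand, K., Göbel, A., Pappik, M., Perkins, W., 2023. Perfect sampling for hard spheres from strong spatial mixing. arXiv:2305.02450.

Anand, K., Jerrum, M., 2022. Perfect sampling in infinite spin systems via strong spatial mixing. SIAM J. Comput. 51, 1280–1295.

Baddeley, A.J., Lieshout, M.N.M. van, Møller, J., 1996. Markov properties of cluster processes. Adv. Appl. Probab. 28, 346–355.

Blanca, A., Cannon, S., Perkins, W., 2022. Fast and perfect sampling of subgraphs and polymer systems. arXiv:2202.05907.

Davies, E., Tan, B., 2026. Perfect marginal sampling throughout strict tree uniqueness. arXiv:2612.19537.

Ferrari, P.A., Fernández, R., Garcia, N.L., 2002. Perfect simulation for interacting point processes, loss networks and Ising models. Stochastic Process. Appl. 102, 63–88.

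Fortuin, C.M., Kasteleyn, P.W., 1972. On the random-cluster model I. Physica 57, 536–564.

Göbel, A., Jenssen, M., Michelen, M., Pappik, M., Perkins, W., Schiller, L., 2026. Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009.

Guo, H., Jerrum, M., 2021. Perfect simulation of the hard disks model by partial rejection sampling. Ann. Inst. Henri Poincaré D 8, 159–177.

He, Q., 2024. Analyticity for locally stable hard-core gases via recursion. arXiv:2405.04451.

Hill, T.L., 1955. Molecular clusters in imperfect gases. J. Chem. Phys. 23, 617–622.

Hofer-Temmel, C., Houdebert, P., 2019. Disagreement percolation for Gibbs ball models. Stochastic Process. Appl. 129, 3922–3940.

Holroyd, A.E., Martin, J.B., 2021. Galton–Watson games. Random Structures Algorithms 59, 495–521.

Huber, M., 2012. Spatial birth–death swap chains. Bernoulli 18, 1031–1041.

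Jenssen, M., Michelen, M., Ravichandran, M., 2024. Quasipolynomial-time algorithms for Gibbs point processes. Combin. Probab. Comput. 33, 1–15.

Karp, R.M., Sipser, M., 1981. Maximum matchings in sparse random graphs. In: Proceedings of the 22nd Annual Symposium on Foundations of Computer Science, pp. 364–375.

Kendall, W.S., Lieshout, M.N.M. van, Baddeley, A.J., 1999. Quermass-interaction processes: conditions for stability. Adv. Appl. Probab. 31, 315–342.

Kendall, W.S., Møller, J., 2000. Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. Adv. Appl. Probab. 32, 844–865.

Last, G., Penrose, M., 2017. Lectures on the Poisson Process. Cambridge University Press, Cambridge.

Lieshout, M.N.M. van, Stoica, R.S., 2006. Perfect simulation for marked point processes. Comput. Statist. Data Anal. 51, 679–698.

Michelen, M., Perkins, W., 2021. Potential-weighted connective constants and uniqueness of Gibbs measures. arXiv:2109.01094.

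Michelen, M., Perkins, W., 2023. Analyticity for classical gasses via recursion. Comm. Math. Phys. 399, 367–388.

Moka, S.B., Kroese, D.P., 2020. Perfect sampling for Gibbs point processes using partial rejection sampling. Bernoulli 26, 2082–2104.

Procacci, A., Yuhjtman, S.A., 2017. Convergence of Mayer and virial expansions and the Penrose tree-graph identity. Lett. Math. Phys. 107, 31–46.

Propp, J.G., Wilson, D.B., 1996. Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Structures Algorithms 9, 223–252.

Ripley, B.D., Kelly, F.P., 1977. Markov point processes. J. London Math. Soc. 15, 188–192.

Ruelle, D., 1969. Statistical Mechanics: Rigorous Results. Benjamin, New York.

Walker, A.J., 1977. An efficient method for generating discrete random variables with general distributions. ACM Trans. Math. Software 3, 253–256.

Wästlund, J., 2012. Replica symmetry of the minimum matching. Ann. of Math. 175, 1061–1091.
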